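\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\hh}{\mathsf h}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vspace{.5cm}\noindent{\bf #1}\par\nopagebreak\smallskip}

\title{About the replica symmetric phase of diluted mean field spin glass models without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note deals with Ising spins on a sparse random hypergraph, coupled by arbitrary bounded $k$-body interactions. For the Sherrington-Kirkpatrick model, Toninelli \cite{T} ruled out replica symmetry below the Almeida-Thouless line \cite{AT} by differentiating Guerra's one-step bound \cite{G} at Parisi parameter $m=1$. For general diluted models there is no such bound. We prove that the same derivative still selects the physical solutions of the cavity equation. A solution which passes the test at $m=1$ satisfies the Almeida-Thouless condition and gives a lower bound on the pressure. A solution which fails it cannot describe a replica symmetric Gibbs measure. Whenever replica symmetry holds, the pressure is the largest Bethe value among the solutions which pass.

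Fix $k\ge2$ and $\alpha>0$, and put $\lambda=\alpha k$, $M=\lfloor\alpha N\rfloor$. The partition function and the pressure are
$$
Z_N=\sum_{\sigma\in\{\pm1\}^N}\prod_{i\le N}e^{h_i\sigma_i}\prod_{a\le M}\psi_a(\sigma_{i(a,1)},\dots,\sigma_{i(a,k)}),\qquad p_N=\frac1N\E\ln Z_N .
$$
The $h_i$ are copies of a bounded random variable $h$. The $\psi_a$ are copies of a random function $\psi$, with $|\ln\psi|\le B$, whose law is invariant under permutations of the arguments. The indices are uniform in $\{1,\dots,N\}$, and all these data are independent. We call $i$ a variable, $a$ a clause and $e=(a,j)$ a slot. The model is \emph{replica symmetric} along a sequence of sizes if
\begin{equation}\label{RS}
\frac1{N^2}\sum_{i,j}\E\big(\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle\big)^2\longrightarrow0 .
\end{equation}
We denote by $\pi_N$ the empirical law of the magnetizations $\langle\sigma_i\rangle$.

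Extend $\psi$ to $[-1,1]^k$ so that it is affine in each argument. For $D$ Poisson with mean $\lambda$ and $\bx_a\in[-1,1]^{k-1}$, set
$$
Z_v(\bx)=\sum_{\tau=\pm1}e^{h\tau}\prod_{a\le D}\psi_a(\tau,\bx_a),\qquad
f(\bx)=\frac1{Z_v(\bx)}\sum_{\tau=\pm1}\tau e^{h\tau}\prod_{a\le D}\psi_a(\tau,\bx_a),
$$
and let $Z_c(\bx)=\psi(x_1,\dots,x_k)$. A law $\pi$ is a \emph{solution} if $f(\bx)$ has law $\pi$ when the inputs are independent with law $\pi$. Its Bethe value is
$$
\cB(\pi)=\E\ln Z_v(\bx)-\alpha(k-1)\E\ln Z_c(\bx).
$$
Iterating $f$ on $r$ generations of a random tree gives a function $g$ of the inputs $x_w$ of generation $r$, and we put
$$
\chi_r(\pi)=\E\sum_w\big(\partial_wg(\bx)\big)^2 .
$$
The Almeida-Thouless condition is $\limsup_r\chi_r^{1/r}\le1$.

Let $\cM_\pi$ be the set of laws $\zeta$ of pairs $(x,y)\in[-1,1]^2$ such that $x$ has law $\pi$ and $\E[y|x]=x$. With independent input pairs of law $\zeta$, the one-step functional is
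$$
\frac1m\E\ln\E_{\by}Z_v(\by)^m-\frac{\alpha(k-1)}m\E\ln\E_{\by}Z_c(\by)^m ,
$$
where $\E_\by$ integrates $\by$ given everything else. At $m=1$ it equals $\cB(\pi)$, and its derivative in $m$ is
\begin{equation}\label{K}
K(\zeta)=\E[R_v\ln R_v]-\alpha(k-1)\E[R_c\ln R_c],
\end{equation}
where $R_v=Z_v(\by)/Z_v(\bx)$ and $R_c=Z_c(\by)/Z_c(\bx)$. The one-step cavity equation at $m=1$ \cite{MM,MRS} is $\zeta=S\zeta$, where
$$
\int\varphi\,d(S\zeta)=\E\big[R_v\,\varphi(f(\bx),f(\by))\big].
$$
We call a solution $\pi$ \emph{admissible} if
\begin{equation}\label{adm}
K(\zeta)\le0\quad\text{for every }\zeta\in\cM_\pi\text{ with }S\zeta=\zeta .
\end{equation}
In the cavity method $-K$ is the complexity, and (\ref{adm}) is the predicted criterion for the absence of condensation \cite{KMRSZ}.

In the Sherrington-Kirkpatrick model the Almeida-Thouless line is now known to be the exact phase boundary \cite{Lo}. In diluted models, the analogue of Guerra's bound \cite{FL,PT} requires a convexity property of $\psi$, which fails, for instance, for couplings with a ferromagnetic bias. The M\'ezard-Parisi formula has been proved for such convex models \cite{OA,Pa}. For general interactions, \cite{Pa} bounds the pressure from below by the infimum of the M\'ezard-Parisi functional, which does not exceed any Bethe value. The condensation criterion was established for convex models with a uniform solution in \cite{CKPZ,CEJKK}; see \cite{CC} for $k$-SAT with large $k$. Without convexity, (\ref{RS}) is known to imply the belief propagation equations \cite{CP}, but this does not tell which of their solutions can occur. Our result is the following.

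\begin{theorem}
For every model of the form described above:

(a) If $\pi$ is admissible, then $\chi_r(\pi)\le e^{10B}$ for all $r\ge1$. In particular, the Almeida-Thouless condition holds.

(b) If $\pi$ is admissible, then $\liminf_Np_N\ge\cB(\pi)$.

(c) If the model is replica symmetric along a sequence of sizes, then every limit in law of $\pi_N$ along it is almost surely an admissible solution, and along that sequence
\begin{equation}\label{max}
\lim p_N=\max\{\cB(\pi):\pi\text{ admissible}\}.
\end{equation}
\end{theorem}

Thus replica symmetry is broken as soon as every solution is unstable or has negative complexity. For convex models $p_N\le\cB(\pi)+o(1)$, so that (b) is an equality. In general we do not claim that the existence of an admissible solution forces (\ref{RS}), since a glassy phase may have a larger pressure.

As an example, take $k=2$, a uniform field $\beta h$, and $\psi=e^{\beta J\sigma\sigma'}$, where $J=\pm\lambda^{-1/2}+J_0/\lambda$ with a fair random sign. Let $\lambda\to\infty$, so that $B\to0$. By the central limit theorem, the first two moments of any family of solutions accumulate only at solutions $(\bar m,\bar q)$ of
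$$
\bar m=\E\tanh Y,\qquad\bar q=\E\tanh^2Y,\qquad Y=\beta(h+J_0\bar m+z\sqrt{\bar q}),
$$
with $z$ standard Gaussian, and then $\chi_1\to\beta^2\E\cosh^{-4}Y$. If this number exceeds $1$ for every $(\bar m,\bar q)$, replica symmetry is broken for all large $\lambda$. For $J_0=0$ and $h\ne0$ this is the condition of \cite{T}.

The interpolation bound is replaced by an entropy inequality, Lemma~\ref{ent}. It combines first moment counting, as in \cite{Bo,BS}, with the use of many replicas, as in \cite{Su}. For (c), we apply it to labels which encode a solution of $\zeta=S\zeta$. For (b), we use it to transfer to the mean field graph an entropy bound which comes from spatial coupling \cite{HMU,YJNP}.

\head{The tree, and the proof of (a)}

Fix a solution $\pi$. Below, $\|\cdot\|$ is the total variation norm, $H$ is the Shannon entropy, and $\hh(y)$ is the entropy of a spin with mean $y$.

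Consider the tree with root $o$ in which each variable has a field and a Poisson$(\lambda)$ number of child clauses, and each clause has a function $\psi$ and $k-1$ child variables. By Kolmogorov's theorem we can attach numbers $x_v\in(-1,1)$ which obey the recursion $f$, in such a way that those of generation $r$ are independent with law $\pi$, given the data above them. Call $\cE$ this environment, and $\cE_r$ its part down to the $x_w$ of generation $r$. Given $\cE$, the spins form a Markov field: the first $r$ generations have the Gibbs weights, multiplied by $\prod_w(1+x_w\sigma_w)$.

We will use Mecke's formula in the following form. The mean of a sum over the clauses at $o$ is $\lambda$ times the mean for one clause $a$ joined to $k$ independent copies of $\cE$; the number attached to $o$ is then recomputed without $a$. Define
$$
u=\E[h_o\sigma_o]+\alpha\E\ln\psi_a(\sigma_{\partial a}),\qquad
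s=\E\hh(x_o)-\alpha\Big[\sum_{v\in\partial a}H(\sigma_v|\cE)-H(\sigma_{\partial a}|\cE)\Big].
$$
Then $s+u=\cB(\pi)$. To see this, average the identity
\begin{equation}\label{gibbs}
\ln Z_v(\bx)=\hh(f(\bx))+\sum_\tau\frac{1+\tau f(\bx)}2\Big(h\tau+\sum_a\ln\psi_a(\tau,\bx_a)\Big),
\end{equation}
and note that the law of $\sigma_{\partial a}$, divided by the product of its marginals, is $Z_c^{k-1}\psi(\sigma)/\prod_j\psi(x_1,\dots,\sigma_j,\dots,x_k)$.

A \emph{$\zeta$-observation} of $\sigma_w$ is a number $y_w$ drawn from
$$
\zeta(dy|x_w)\,\frac{1+y\sigma_w}{1+x_w\sigma_w}.
$$
Any conditional mean of $\sigma_o$, given data which include $x_o$, has this form for some $\zeta$. If the children of $o$ are observed independently, Bayes' formula shows that $f(\by)$ is the conditional mean of $\sigma_o$, and that $(x_o,f(\by))$ has law $S\zeta$. We write $\zeta^0$ for the empty observation $y=x$, and $\zeta^*$ for the full one $y=\sigma$.

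Write $\zeta\preceq\zeta'$ if there is a martingale $(x,y,y')$ such that $(x,y)$ has law $\zeta$ and $(x,y')$ has law $\zeta'$. This holds when a $\zeta$-observation can be generated from $x$, a $\zeta'$-observation and independent noise. The order is preserved by $S$, by mixtures and by weak limits. With $q(\zeta)=\E(y-x)^2$ we have $\E(y'-y)^2=q(\zeta')-q(\zeta)$, so monotone sequences converge. The set $\cM_\pi$ is weakly compact, and $S$ and $K$ are continuous on it, because $R_v\le e^{2BD}$.

For a signed measure $\theta$ on $k$-tuples of pairs, put $A(\theta)=\int\E_\psi[R_c\ln R_c]\,d\theta$. Let $\gamma$ be a mixture of products of $k-1$ elements of $\cM_\pi$. Define $V(\gamma)=\E[R_v\ln R_v]$ and $S[\gamma]$ as before, with the inputs of each clause drawn from $\gamma$. The map $S[\cdot]$ is Lipschitz in total variation. Along a segment $\gamma_t$,
\begin{equation}\label{der}
\frac d{dt}V(\gamma_t)=\lambda A\big(S[\gamma_t]\otimes\dot\gamma_t\big).
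\end{equation}
Indeed, the derivative of a Poisson mean is computed by adding one clause, which turns $R_v$ into $R_vR_c$, the first input of $R_c$ being $(f(\bx),f(\by))$. The term $R_vR_c\ln R_c$ gives (\ref{der}). The term $R_vR_c\ln R_v$ is affine in each new $y$, so its integral against $\dot\gamma_t$ vanishes.

If $\zeta_1\preceq\zeta_1'$ and $\zeta_2\preceq\zeta_2'$, then
\begin{equation}\label{pos}
A\big((\zeta_1'-\zeta_1)\otimes(\zeta_2'-\zeta_2)\otimes\zeta^{\otimes(k-2)}\big)\ge0 .
\end{equation}
To check this, take independent martingale couplings. Let $\rho_1$, $\rho_2$, $\rho_{12}$ be the factors by which $\psi(\by)$ changes when the first argument, the second, or both are primed. The left side is $\E[R_c\,\rho_{12}\ln(\rho_{12}/\rho_1\rho_2)]$, a mean of relative entropies. It vanishes only if, almost surely,
\begin{equation}\label{strict}
(y_1'-y_1)(y_2'-y_2)\,\Gamma(y_3,\dots,y_k)=0,\qquad\Gamma=\psi\,\partial_1\partial_2\psi-\partial_1\psi\,\partial_2\psi .
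\end{equation}
If $\zeta_1'-\zeta_1$ is replaced by any signed measure $\theta$, Taylor's formula bounds the modulus of the left side of (\ref{pos}) by $C\|\theta\|(q(\zeta_2')-q(\zeta_2))$.

For $\eps>0$, choose $\Lambda$ with $\mathbb P(D>\Lambda)\le\eps$. Add to $\cE$ an independent coin of bias $\eps$ at each variable. A variable is \emph{exposed} if its coin shows heads or if it has more than $\Lambda$ child clauses. Define $S_\eps$ like $S$, except that $y_o=\sigma_o$ when $o$ is exposed, and put $S_0=S$. This map is continuous and order preserving, $S\zeta\preceq S_\eps\zeta$, and $\|S_\eps\zeta-S\zeta\|\le4\eps$.

\begin{lemma}\label{mono}
Let $\eps\ge0$ and $\zeta_0\preceq S_\eps\zeta_0$. Put $\zeta_n=S_\eps^n\zeta_0$ and interpolate linearly. Then $\zeta_t\preceq S_\eps\zeta_t$, the path increases to a fixed point $\zeta_\infty$ of $S_\eps$, and $K(\zeta_t)+C\eps\,q(\zeta_t)$ is nondecreasing, where $C$ depends only on the model.
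\end{lemma}

\begin{proof}
For $t\in[n,n+1]$ we have $\zeta_n\preceq\zeta_t\preceq\zeta_{n+1}\preceq S_\eps\zeta_t$. By (\ref{der}),
\begin{equation}\label{dK}
\frac d{dt}K(\zeta_t)=\lambda(k-1)A\big((S\zeta_t-\zeta_t)\otimes(\zeta_{n+1}-\zeta_n)\otimes\zeta_t^{\otimes(k-2)}\big).
\end{equation}
With $S_\eps$ in place of $S$ this is nonnegative by (\ref{pos}). The replacement costs at most $C\eps(q(\zeta_{n+1})-q(\zeta_n))$.
\end{proof}

We now prove (a). First we claim that
\begin{equation}\label{grow}
q(S^r\zeta)\ge e^{-10B}\chi_r\,q(\zeta)-C_r\,q(\zeta)^2 .
\end{equation}
Let $Z$ be the partition function of $r$ generations and $R=Z(\by)/Z(\bx)$, with independent input pairs of law $\zeta$. Then $q(S^r\zeta)=\E[R(g(\by)-g(\bx))^2]$. When one input varies, $Z$ changes by a factor at most $e^{2B}$. Since $g$ is a ratio of two affine functions of that input, $\partial_wg$ changes by a factor at most $e^{4B}$ when $x_w$ varies; in particular it is bounded. Hence $\ell=\sum_w\partial_wg(\bx)(y_w-x_w)$ satisfies $\E\ell^2\ge e^{-8B}\chi_rq(\zeta)$.

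The function $R(g(\by)-g(\bx))$ is affine in each $y_w-x_w$ and has linear part $\ell$, so its product with $\ell$ has mean $\E\ell^2$. Separating diagonal and off-diagonal terms gives $\E[R\ell^2]\le e^{2B}\E\ell^2+C_rq(\zeta)^2$. Now (\ref{grow}) follows from $\E[R(g(\by)-g(\bx)-e^{-2B}\ell)^2]\ge0$.

Suppose that $\chi_r>e^{10B}$. There is $q_*>0$ such that $q(S^r\zeta)>q(\zeta)$ whenever $0<q(\zeta)\le q_*$. The derivatives of $f$ are proportional to $\Gamma$, so $\E\Gamma(\bx)^2>0$. Decreasing $q_*$, we also have $\E\Gamma(\by)^2>0$ whenever $q(\zeta)\le q_*$.

Apply Lemma~\ref{mono} with $\eps>0$, starting from $\zeta^0$, where $K=0$. The limit satisfies $q(\zeta_\infty)>0$ and $S^r\zeta_\infty\preceq\zeta_\infty$, so $q(\zeta_\infty)>q_*$. The path therefore contains a point with $q=q_*$. Letting $\eps\to0$, we get $\zeta$ with
$$
\zeta\preceq S\zeta,\qquad K(\zeta)\ge0,\qquad q(\zeta)=q_* .
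$$
It is not a fixed point of $S$. Apply the lemma again, from $\zeta$ and with $\eps=0$. By (\ref{strict}), the derivative (\ref{dK}) is strictly positive at $t=0$. The limit is a fixed point of $S$ with $K>0$, so $\pi$ is not admissible. This proves (a).

\head{An entropy inequality}

Let $\Omega$ be a finite set and $L\in\Omega^M$ a labelling of the clauses, with empirical law $\rho_L$. Let $L_{\partial i}$ list the labels of the slots attached to $i$, and let $n_i\in\mathbb N^\Omega$ count them. For a finitely supported rational function $\varphi$ on $\mathbb N^\Omega$, put
$$
W=\sum_L\exp\Big(\sum_i\varphi(n_i)-N\ln\int e^\varphi\,d\,\mathrm{Poi}\big(\tfrac{kM}N\rho_L\big)-MH(\rho_L)\Big),
$$
where $\mathrm{Poi}$ is the product Poisson law with the given means. For fixed $L$ and uniform indices, the $n_i$ are independent vectors with this Poisson law, conditioned on their sum being equal to its mean. That event has probability at least $N^{-C}$. Since $\sum_Le^{-MH(\rho_L)}\le(M+1)^{|\Omega|}$, the mean of $W$ grows at most polynomially.

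Call a sequence of graphs \emph{typical} if its empirical degree law tends to Poisson$(\lambda)$, and if $\limsup N^{-1}\ln W\le C_0$ with one constant $C_0$ for all $\Omega$ and $\varphi$. By the Borel-Cantelli lemma, the second property holds almost surely for any random graphs whose density with respect to the uniform law is at most $e^{CN}$. Degrees in a typical sequence are uniformly integrable, because their mean tends to $\lambda$.

For a random labelling of a fixed graph, set
$$
\Sigma(L)=\sum_iH(L_{\partial i})-(k-1)\sum_aH(L_a).
$$

\begin{lemma}\label{ent}
On a typical sequence, let $L$ be random labellings with values in a fixed finite set. Suppose that the law of $(L_{\partial i},L_{\partial j})$ is within $o(1)$ of the product of its marginals, on average over $i$ and $j$. Then $H(L)\le\Sigma(L)+o(N)$.
\end{lemma}

\begin{proof}
Regard $n$ independent copies of $L$ as one labelling with values in $\Omega^n$. By the hypothesis and Chebyshev's inequality, the empirical law of its count vectors concentrates. Along a subsequence it tends to a law $Q$, and the empirical law of the labels tends to a law $\rho$. The entropy of the labelling plus the mean of the exponent in $W$ is at most $\ln W$. Optimizing over $\varphi$, we get
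$$
\limsup\frac nNH(L)\le C_0+\alpha H(\rho)-\mathrm{KL}\big(Q\,\|\,\mathrm{Poi}(\lambda\rho)\big).
$$
Represent $Q$ by an exchangeable list $\ell_1,\dots,\ell_D$, with $D$ Poisson$(\lambda)$. The relative entropy equals $\lambda H(\rho)-H(\ell_1,\dots,\ell_D|D)$. So the right side is
$$
C_0+H(\ell_1,\dots,\ell_D|D)-\alpha(k-1)H(\rho).
$$
By concavity, $H(\rho)\ge nM^{-1}\sum_aH(L_a)-o(1)$. Given $D=j$, the law of the list is a limit of mixtures of $n$-fold products of laws on $\Omega^j$, namely those of the $L_{\partial i}$ of degree $j$, in random order. The histogram of the $n$ samples is sufficient for the mixing index, and it takes at most $(n+1)^{|\Omega|^j}$ values. Therefore
$$
H(\ell_1,\dots,\ell_D|D)\le\frac nN\sum_iH(L_{\partial i})+\E|\Omega|^D\ln(n+1)+o(1).
$$
Divide by $n$ and let $n\to\infty$.
\end{proof}

\head{Proof of (c)}

We begin with the usual cavity argument, as in \cite{CP}. By (\ref{RS}), the covariance matrix of the spins has operator norm $o(N)$ in probability. This property survives a change of measure with bounded density, and it gives $\sum_j\mathrm{Cov}(F,\sigma_j)^2=o(N)$, uniformly over $|F|\le1$. Hence such a change of measure moves the magnetizations by $o(1)$ on average, and finitely many spins at uniform random sites are asymptotically independent.

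Pick two uniform variables and delete their balls of $r$ generations, keeping the variables of the last generation. With probability tending to one, the balls are disjoint trees. Given these trees and the remaining system, the kept variables are a uniform sample of that system, and the deletion changes its Gibbs measure by a bounded density. So the kept spins are asymptotically independent, with magnetizations sampled independently from $\pi_N$. The empirical law of the balls converges to that of the Poisson tree. A second moment computation with the two roots now gives two facts:
\begin{itemize}
\item the spins in two random balls are asymptotically independent;
\item the empirical law of the balls, together with their Gibbs marginals, is close in probability to that of the tree with inputs of law $\pi_N$.
\end{itemize}
By Skorokhod's representation, and passing to a subsequence, we may work with a fixed typical sequence of instances for which both facts hold for all $r$, and $\pi_N\to\pi$. The case $r=1$ shows that $\pi$ is a solution. The numbers $x_v$ of the tree are the limits of the magnetizations computed with the parent clause removed, since these are continuous functions of the local marginals.

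Take $L_a=\sigma_{\partial a}$ in Lemma~\ref{ent}, and add the entropy of the isolated variables. By the Markov property of the limit, the entropy of the Gibbs measure is at most $Ns+o(N)$. Adding the energy,
\begin{equation}\label{upper}
\limsup N^{-1}\ln Z_N\le\cB(\pi).
\end{equation}
Once $\pi$ is known to be admissible, (\ref{upper}) and (b) give (\ref{max}).

So let $\zeta_0=S\zeta_0$, fix $\eps>0$, and take $\zeta_\infty$ from Lemma~\ref{mono}. Then
\begin{equation}\label{basin}
K(\zeta_\infty)\ge K(\zeta_0)-C\eps,\qquad S_\eps^n\zeta\to\zeta_\infty\quad\text{if }\zeta_0\preceq\zeta\preceq\zeta_\infty .
\end{equation}
Make independent $\zeta_\infty$-observations at generation $n$. Above it, put $y_v=\sigma_v$ if $v$ is exposed, and let $y_v$ be given by $f$ applied to its children otherwise. Since $\zeta_\infty=S_\eps\zeta_\infty$, the joint laws with $\cE_n$ and the spins down to generation $n$ are consistent as $n$ varies. They define a process $(y_v)$ on the whole tree, and $y_o=\E[\sigma_o|\cE,(y_v)]$.

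At an unexposed variable, $|x_v|$ and $|y_v|$ are at most $1-c$, with $c=c(\eps)>0$. Partition $[-1,1]$ into the points $\pm1$ and finitely many intervals of length at most $\kappa$. The \emph{symbol} $\xi_v$ is the cell which contains $y_v$.

\begin{lemma}\label{code}
If $\kappa$ is small, $y_o$ is a measurable function of $\cE$ and the spins. It is also a measurable function of $\cE$ and the symbols, and when $o$ is not exposed this function does not involve $\xi_o$.
\end{lemma}

\begin{proof}
Erase each unexposed symbol independently with probability $\kappa$, and call the result $\xi'_v$. Let $\zeta'$ be the law of $(x_o,\E[\sigma_o|x_o,\xi'_o])$. Clearly $\zeta'\preceq\zeta_\infty$. We claim that $S\zeta_\infty\preceq\zeta'$.

Fix $x_o=x$, and let $\tilde y$ be the value of $f$ at the root before exposure. Let $Q_\tau$ be its law given $\sigma_o=\tau$. Let $Q$ be its law restricted to the event that $D\le\Lambda$, with no conditioning on the spin. Then
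$$
Q_\tau(dy)\ge Q(dy)\,\frac{1+\tau y}{1+\tau x}.
$$
We simulate $\tilde y$ from $\xi_o'$. If $\xi_o'$ is an interval, we sample from $Q$ conditioned on that interval. If it is erased, we sample from $Q$, normalized. Given $\sigma_o=\tau$, these two cases produce a measure which is at most $(1-\eps)(1+C_\eps\kappa)Q_\tau$, hence at most $Q_\tau$ for small $\kappa$. The difference has mass equal to the probability of exposure given $x$. When $o$ is exposed we know $\tau$, and we sample from this difference. This proves the claim.

Since $\zeta_0=S\zeta_0\preceq S\zeta_\infty$, we can use (\ref{basin}). Let $y'$ be the conditional mean of $\sigma_o$ given $\cE_n$, the exposed spins above generation $n$, and the $\xi'_w$ of generation $n$. Then
$$
\E(y_o-y')^2=q(\zeta_\infty)-q(S_\eps^n\zeta')\longrightarrow0 .
$$
This proves the second assertion, as the erasures are independent noise.

For the first, let $\mathcal G_n$ be generated by $\cE_n$, the spins down to generation $n$, and the set of exposed variables of generation $n$. Given $\mathcal G_n$, $y_o$ is a function of the independent unexposed $y_w$ of that generation. Each nonconstant term of its orthogonal (Hoeffding) expansion involves an erased variable with probability at least $\kappa$. Hence $\kappa\,\E\,\mathrm{Var}(y_o|\mathcal G_n)\le\E(y_o-y')^2\to0$.
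\end{proof}

For a variable $w$ of a clause $a$, apply the first function of Lemma~\ref{code} to the subtree on the side of $w$. This defines a symbol $\xi_{w\to a}$. Almost sure statements carry over, because the spins of that subtree have bounded density with respect to its own Markov field. Let $X_{w\to a}$ list the symbols of the first $n$ generations of the subtree, and put
$$
L_a=(X_{w\to a})_{w\in\partial a}.
$$
We claim that
\begin{equation}\label{star}
H(L_{\partial o}|\cE)\ge\alpha(k-1)H(L_a|\cE).
\end{equation}
Replace the symbol by a function of finitely many generations of $\cE$ and of the spins, which is almost surely continuous, invariant under reordering of children, and equal to the symbol with probability close to one. Replace $L_a$ by a constant when its list is very long. By Fano's inequality and dominated convergence, both sides of (\ref{star}) change arbitrarily little. The new labels can be computed on the finite instances, from a Gibbs sample and a typical fixed choice of the coins. By the two facts above, Lemma~\ref{ent} applies to them, and $\Sigma(L)/N$ tends to the difference of the two sides. Since $H(L)\ge0$, (\ref{star}) follows.

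It remains to compute the two entropies. Given $\cE$, let $P_{w\to a}$ be the law of $X_{w\to a}$ under the Markov field of its own subtree. Under that field, let $y^n_w$ be the conditional mean of $\sigma_w$ given $X_{w\to a}$, and let $\zeta^{(n)}$ be the law of $(x_w,y_w^n)$. By Lemma~\ref{code} and martingale convergence, $\zeta^{(n)}\to\zeta_\infty$. Put $c_n=-\E\ln P_{w\to a}(X_{w\to a})$, the mean being taken in the whole tree. It is finite, by the bound on the density.

The law of $L_a$ is $R_c\prod_wP_{w\to a}$, with $R_c$ evaluated at the $y_w^n$. Let $X$ collect the lists $X_{w\to a}$ for all children $w$ of the root. Its law is $R_v\prod_wP_{w\to a}$. Hence, with inputs of law $\zeta^{(n)}$,
$$
H(L_a|\cE)=kc_n-\E[R_c\ln R_c],\qquad H(X|\cE)=\lambda(k-1)c_n-\E[R_v\ln R_v].
$$
Now $L_{\partial o}$ is determined by $X$ and the symbols $\xi_{o\to a}$. By Lemma~\ref{code}, the conditional entropy of $\xi_{o\to a}$ given $X$ and $\cE$ tends to zero unless $o$ is exposed in that subtree. In that case it is at most $\ln2$. The terms with $c_n$ cancel in (\ref{star}), and $n\to\infty$ gives
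$$
K(\zeta_\infty)\le2\eps\lambda\ln2 .
$$
By (\ref{basin}), letting $\eps\to0$, we find $K(\zeta_0)\le0$. So $\pi$ is admissible, and (c) is proved once (b) is.

\head{A chain rule with a moving front}

Attach an integer $t_e$ to each slot. If the ball of $r$ generations around a variable $v$ is a tree, give $v$ height $0$, and require a clause to be higher by $t_e$ than the variable in its slot $e$. Let $P(v)$ be the set of variables of negative height in the ball. Put $P(v)=\emptyset$ if the ball is not a tree. These heights need not come from any ordering of the whole graph. The chain rule for entropy nevertheless holds for them.

\begin{lemma}\label{chain}
On a typical sequence, for fixed $r$, and uniformly over the $t_e$ and over all laws of $\sigma\in\{\pm1\}^N$,
$$
H(\sigma)\le\sum_vH(\sigma_v|\sigma_{P(v)})+o(N).
$$
\end{lemma}

\begin{proof}
Isolated variables can be discarded, by subadditivity. We may also replace $P(v)$ by $\emptyset$ when its ball contains a degree larger than $\Lambda$, and let $\Lambda\to\infty$ at the end; here we use the uniform integrability of the degrees. Let $L_a$ record the spins of $\partial a$, and also each $\sigma_w$ such that $a$ lies on the path from $w$ to some $v$ with $w\in P(v)$. These labels take a bounded number of values, and they determine $\sigma$. We first show that, for every law of $\sigma$,
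\begin{equation}\label{lift}
\Sigma(L)\le\sum_vH(\sigma_v|\sigma_{P(v)}).
\end{equation}

By continuity, assume that the law is rational. Form the cover of the graph with vertices $(v,z)$ and $(a,z)$, $z\in\mathbb Z/J\mathbb Z$, in which the slot $e$ joins $(v,z)$ to $(a,z+t_e)$. Then take a uniform random $n$-fold cover of this graph, with $n$ a multiple of all denominators. As in \cite{V}, count the labellings in which the $n$ copies of each $(a,z)$ have the empirical law of $L_a$, and the $n$ copies of each $(v,z)$ see the empirical law of $L_{\partial v}$. Each vertex contributes one multinomial coefficient to the mean number, and each slot the inverse of one. The mean is therefore $\exp(nJ\Sigma(L)+O(\log n))$, and some cover has at least this many labellings.

In such a labelling, clauses which share a variable agree on their common entries. So each variable of the cover has a spin. By following the lifted paths, we see that the spins determine the labelling. We also see that, over each $(v,z)$, the spins at the lifts of $v$ and $P(v)$ have the empirical law of $(\sigma_v,\sigma_{P(v)})$. Choose a labelling uniformly, and apply the usual chain rule in the order $z=1,\dots,J$. Except for a number of values of $z$ which does not depend on $J$, the lift of $P(v)$ comes before that of $v$. By concavity of conditional entropy, the fibre over $(v,z)$ contributes at most $nH(\sigma_v|\sigma_{P(v)})$. Letting $n\to\infty$ and then $J\to\infty$, we get (\ref{lift}).

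Finally we use pinning \cite{Mo}. Let $Y_l$ reveal $l$ independent uniform variables $i$ and their lists $L_{\partial i}$. By the chain rule for mutual information,
$$
\sum_{l<\sqrt N}\frac1{N^2}\sum_{i,j}I(L_{\partial i};L_{\partial j}|Y_l)\le\frac1N\sum_iH(L_{\partial i})\le C .
$$
For some $l<\sqrt N$, the law of $L$ given $Y_l$ thus satisfies the hypothesis of Lemma~\ref{ent}, with probability tending to one. Moreover $H(L)\le H(L|Y_l)+Cl$. Apply Lemma~\ref{ent} and (\ref{lift}) to the conditional law, average, and drop the conditioning on the right side.
\end{proof}

Take the $t_e$ independent, with $\mathbb P(t_e=j)=\delta(1-\delta)^j$ for $j\ge0$. On the tree, put $H_{\delta,r}=H(\sigma_o|\cE,(t_e),\sigma_{P(o)})$.

\begin{lemma}\label{front}
If $\pi$ is admissible, then $\inf_{\delta,r}H_{\delta,r}\le s$.
\end{lemma}

\begin{proof}
Give the root height $j$, and observe all spins of negative height in the infinite tree. Let $\zeta_j$ be the joint law of $x_o$ and the conditional mean of $\sigma_o$. Then $\zeta_{j+1}\preceq\zeta_j$, and $\zeta_j=\zeta^*$ for $j<0$. For $j\ge0$, Bayes' formula and martingale convergence give $\zeta_j=S[\gamma_j]$, where
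$$
\bar\zeta_j=\sum_{t\ge0}\delta(1-\delta)^t\zeta_{j-t},\qquad\gamma_j=\sum_{t\ge0}\delta(1-\delta)^t\,\bar\zeta_{j+t}^{\otimes(k-1)} .
$$
Also $\lim_rH_{\delta,r}=\int\hh(y)\,d\zeta_0$. Define
$$
\Phi(\zeta,\gamma)=V(\gamma)+\alpha A(\zeta^{\otimes k})-\lambda A(\zeta\otimes\gamma),\qquad\Phi_j=\Phi(\bar\zeta_{j-1},\gamma_j),
$$
so that $\Phi(\zeta,\zeta^{\otimes(k-1)})=K(\zeta)$.

We first compute $\Phi_0$. Write (\ref{gibbs}) at $\by$, multiply by $R_v$, and average with Mecke's formula. This gives
$$
V(\gamma)+\E\ln Z_v(\bx)=\int\hh(y)\,dS[\gamma]+\E[h_o\sigma_o]+\lambda A(\zeta^*\otimes\gamma)+\lambda\E\ln Z_c(\bx).
$$
Moreover $A((\zeta^*)^{\otimes k})=\E\ln\psi_a(\sigma_{\partial a})-\E\ln Z_c(\bx)$ and $\bar\zeta_{-1}=\zeta^*$. Since $\cB(\pi)-u=s$, we find
\begin{equation}\label{phi0}
\Phi_0=\lim_rH_{\delta,r}-s .
\end{equation}

Next, $\Phi_j$ is almost conserved. For $j\ge0$, put $\theta=\zeta_j-\bar\zeta_{j-1}$ and $\theta'=\gamma_j-\bar\zeta_{j-1}^{\otimes(k-1)}$. In total variation,
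$$
\bar\zeta_j-\bar\zeta_{j-1}=\delta\theta,\qquad\gamma_{j+1}-\gamma_j=\delta\theta'+O(\delta^2).
$$
By (\ref{der}), the change of $\gamma$ contributes $\lambda\delta A(\theta\otimes\theta')$ to first order. The change of $\bar\zeta$ contributes the opposite amount. Hence $|\Phi_{j+1}-\Phi_j|\le C\delta^2$, and $\Phi_j=\Phi_0+O(\delta^{1/2})$ for $0\le j\le\delta^{-3/2}$.

Since $q(\zeta_j)$ is monotone and bounded, this range contains an interval of length about $\delta^{-5/4}$ on which $q$ varies by $O(\delta^{1/4})$. Let $j$ be its midpoint. Along a sequence $\delta\to0$, $\zeta_j$ converges to some $\zeta$, and so do all the laws indexed by the interval, uniformly. The interval is much longer than $1/\delta$, so $\bar\zeta_{j-1}\to\zeta$ and $\gamma_j\to\zeta^{\otimes(k-1)}$. Therefore $S\zeta=\zeta$ and $\Phi_0\to K(\zeta)\le0$. By (\ref{phi0}), the lemma follows.
\end{proof}

\head{Proof of (b)}

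We will plant a configuration with the statistics of $\pi$, and show that this hardly changes the law of the disorder. The disorder is first conditioned on the run of a local algorithm, in the spirit of \cite{Bol,BC}. Fix $\eps>0$, and choose $\delta$ and $r$ with $H_{\delta,r}\le s+\eps$.

\emph{Local marginals.} Give each slot an independent initial value $x^0_e$ of law $\pi$, and freeze the slot independently with probability $\kappa$. A frozen slot keeps its value. Otherwise $x_e^{n+1}$ is computed by $f$ from the values $x^n$ in the other clauses at $i(e)$.

On the tree, each $x_e^n$ has law $\pi$. Both $x_e^n$ and $x_e^{n+1}$ are the same function of inputs at generation $n$, which in each case are independent with law $\pi$. An input matters only if its path to $e$ is not frozen. The Efron-Stein inequality, the bound on the variation of $\partial_wg$, and (a) give
$$
\E(x_e^{n+1}-x_e^n)^2\le C(1-\kappa)^n\chi_n\longrightarrow0 .
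$$
Compute a magnetization $\mu_i$ by applying $f$ to all the clauses at $i$ at time $n$. Let $b_a$ be the unique law proportional to $\psi_a(\tau)e^{\sum_jl_j\tau_j}$ which has means $\mu_{i(a,j)}$. It depends continuously on $\psi_a$ and on these means. On a tree, the $\mu_i$ and $b_a$ are the marginals of a Markov field. As $n\to\infty$ and then $\kappa\to0$, the recursion holds in every direction in the limit, and the inputs of any ball are independent with law $\pi$. So this field converges locally in law to the field of $\pi$.

The computation is an exchange of messages: clauses send effective fields, variables send magnetizations, and a clause ignores what it receives on a frozen slot. Round all messages to finite grids, with $\mu_i\in(-1,1)$. For suitable $\kappa$, $n$ and grids, the analogues $s'$, $u'$, $H'$ of $s$, $u$, $H_{\delta,r}$ for the resulting field are within $\eps$ of these values.

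Let $X$ denote the instance together with the marks on the slots. The \emph{colour} of a slot $e$ consists of all messages sent through it, and of $\mu_{i(e)}$. There are finitely many colours. For a colour preserving permutation $\omega$ of the slots, let $\omega X$ be obtained by replacing $i(e)$ with $i(\omega e)$. By induction on time, every vertex receives the same messages as before. Hence the colours, the $\mu_i$ and the $b_a$ are unchanged, and the orbits partition the set of instances. Since the indices are uniform, $\omega X$ has the law of $X$ when $\omega$ is uniform.

\emph{Planting.} Given $X$, draw independently spins $\sigma_i$ of mean $\mu_i$, and $k$-tuples $\tau_a$ of law $b_a$. Then choose $\omega$ uniformly among the colour preserving permutations which minimize the number of slots with $\tau_e\ne\sigma_{i(\omega e)}$. Put $X'=\omega X$.

Let $n_c$ be the number of slots of colour $c$, and $\mu_c$ their common magnetization. Let $n_c^\pm$ count those with $\tau_e=\pm1$, and $\tilde n_c^\pm$ those with $\sigma_{i(e)}=\pm1$. Both counts equal $n_c(1\pm\mu_c)/2+O(\sqrt N)$ in $L^1$, so the mean number of mismatches is $o(N)$.

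Prescribe finitely many values of $\omega$, each joining equal spins. By symmetry, their probability is at least the product of the corresponding factors $1/\max(n_c^\pm,\tilde n_c^\pm)$. For uniform $\omega$ the factors are $(1+o(1))/n_c$, apart from colours of vanishing frequency. Thus the probability of seeing a given tree as a ball of $X'$, with given spins, is at least its probability under uniform $\omega$ times
$$
(1-o(1))\prod_i\frac{1+\mu_i\sigma_i}2\prod_ab_a(\sigma_{\partial a})\prod_e\frac2{1+\mu_{i(e)}\sigma_{i(e)}} .
$$
The product is the Markov field with marginals $\mu_i$ and $b_a$, and these lower bounds add up to $1-o(1)$. So a random ball of $(X',\sigma)$ converges in law to the Poisson tree with that field.

Let $\Delta$ be the mean relative entropy of the law of $\omega$ given $X$, with respect to the uniform law. It bounds the relative entropy of the law of $X'$ with respect to that of $X$. There are at least $\prod_cn_c^+!\,n_c^-!$ minimizing permutations. So the density of $\omega$ given $(X,\sigma,\tau)$ is at most $\prod_c\binom{n_c}{n_c^+}\le2^{kM}$. Taking the mean logarithm and using the concavity of $\hh$,
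$$
I(\omega;\sigma,\tau|X)+\Delta\le\E\sum_e\hh(\mu_{i(e)}).
$$
We have $H(\sigma,\tau|X)=\E[\sum_i\hh(\mu_i)+\sum_aH(b_a)]$. Since mismatches are rare, $H(\tau|\sigma,X,\omega)=o(N)$. It follows that
\begin{equation}\label{low}
H(\sigma|X')\ge H(\sigma|X,\omega)\ge Ns'+\Delta-o(N).
\end{equation}

\emph{Conclusion.} The graph of $X'$ has the same degrees as that of $X$, and density at most $2^{kM}$. So Lemma~\ref{chain} applies to the law of $\sigma$ given $X'$. Averaging over $X'$ and the $t_e$, and keeping in each term only the conditioning on the ball, we get $H(\sigma|X')\le NH'+o(N)$. With (\ref{low}), this gives
$$
\Delta\le3\eps N+o(N).
$$
By the Gibbs variational principle and (\ref{low}),
$$
\E\ln Z_N(X')\ge H(\sigma|X')+Nu'-o(N)\ge N(\cB(\pi)-2\eps)-o(N).
$$
Under the original law, $\ln Z_N$ is a function with bounded differences of $N+M$ independent data. Hence $\ln\E e^{t(\ln Z_N-Np_N)}\le Ct^2N$. The variational formula for relative entropy, optimized over $t>0$, gives
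$$
\E\ln Z_N(X')\le Np_N+2\sqrt{CN\Delta}.
$$
Therefore $\liminf p_N\ge\cB(\pi)-2\eps-2\sqrt{3C\eps}$. Since $\eps$ is arbitrary, (b) is proved, and with it the theorem.

\begin{thebibliography}{99}
\bibitem{T} F. L. Toninelli, Europhys. Lett. {\bf 60} (2002), 764.
\bibitem{AT} J. R. L. de Almeida, D. J. Thouless, J. Phys. A {\bf 11} (1978), 983.
\bibitem{G} F. Guerra, Commun. Math. Phys. {\bf 233} (2003), 1.
\bibitem{MM} M. M\'ezard, A. Montanari, J. Stat. Phys. {\bf 124} (2006), 1317.
\bibitem{MRS} A. Montanari, F. Ricci-Tersenghi, G. Semerjian, J. Stat. Mech. (2008), P04004.
\bibitem{KMRSZ} F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, L. Zdeborov\'a, Proc. Natl. Acad. Sci. USA {\bf 104} (2007), 10318.
\bibitem{Lo} P. Lopatto, {\it Replica symmetry up to the de Almeida-Thouless line in the Sherrington-Kirkpatrick model}, arXiv:2604.11921.
\bibitem{FL} S. Franz, M. Leone, J. Stat. Phys. {\bf 111} (2003), 535.
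\bibitem{PT} D. Panchenko, M. Talagrand, Probab. Theory Relat. Fields {\bf 130} (2004), 319.
\bibitem{OA} OpenAI, {\it The M\'ezard-Parisi formula for diluted spin glasses}, preprint (2026).
\bibitem{Pa} D. Panchenko, {\it The M\'ezard-Parisi formula}, arXiv:2610.39545.
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborov\'a, Adv. Math. {\bf 333} (2018), 694.
\bibitem{CEJKK} A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, T. Kapetanopoulos, Commun. Math. Phys. {\bf 359} (2018), 603.
\bibitem{CC} {\it Condensation and counting in random $k$-SAT}, arXiv:2612.43793.
\bibitem{CP} A. Coja-Oghlan, W. Perkins, {\it Belief Propagation on replica symmetric random factor graph models}, arXiv:1603.08191.
\bibitem{Bo} L. Bowen, Ann. of Math. {\bf 171} (2010), 1387.
\bibitem{BS} \'A. Backhausz, B. Szegedy, Random Struct. Algorithms {\bf 53} (2018), 389.
\bibitem{Su} E. Subag, {\it Free energy landscapes in spherical spin glasses}, arXiv:1804.10576.
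\bibitem{HMU} S. H. Hassani, N. Macris, R. Urbanke, {\it Threshold saturation in spatially coupled constraint satisfaction problems}, arXiv:1112.6320.
\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen, H. D. Pfister, IEEE Trans. Inform. Theory {\bf 60} (2014), 6943.
\bibitem{V} P. O. Vontobel, IEEE Trans. Inform. Theory {\bf 59} (2013), 6018.
\bibitem{Mo} A. Montanari, Eur. Trans. Telecommun. {\bf 19} (2008), 385.
\bibitem{Bol} E. Bolthausen, {\it A Morita type proof of the replica-symmetric formula for SK}, Springer Proc. Math. Stat. {\bf 293} (2019), 63.
\bibitem{BC} C. Bordenave, P. Caputo, Probab. Theory Relat. Fields {\bf 163} (2015), 149.
\end{thebibliography}

\end{document}
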